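# Maximum Planar Subgraphs on Surfaces and in Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

We show that the weighted maximum planar subgraph problem can be solved in polynomial time for graphs that embed in a fixed surface. For these graphs the planar subgraph polytope is the projection of a polyhedron with polynomially many inequalities. The degree of the polynomials depends on the surface.

We then classify all minor-closed classes by means of three families of decorated grids. If a class contains one of the families, the weighted problem is NP-hard on it. On every other minor-closed class it can be solved exactly in quasi-polynomial time.

Both algorithms compute a shortest path in a graph whose nodes are partial algebraic proofs of planarity.

**Key words:** Maximum planar subgraph, planar subgraph polytope, extended formulation, surfaces, graph minors

## 1. Introduction

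Let $G=(V,E)$ be a graph on $n$ vertices with rational edge weights $w_e$. A set $F\subseteq E$ is **planarizing** if $G-F$ is planar. The weighted maximum planar subgraph problem asks for a planarizing set of minimum weight. Edges of negative weight can be deleted in advance, so we assume $w\ge0$.

Jünger and Mutzel [JM96] studied this NP-hard problem through the polytope $\mathcal{PLS}(G)$, the convex hull of the incidence vectors of the planar subgraphs of $G$. Two of their facet classes, the $V_{2k}$ and flower inequalities, have unbounded coefficients although their supports embed in the projective plane. This raises the question of whether the polytope can be handled at all for graphs on a surface.

Exact algorithms for general graphs use exponentially large models or exponential search [JM96, CHW18]. The problem is tractable for bounded tree-width, and for a bounded number of deleted edges [KR07]. For approximation, see [KS17]. On a surface one can find planarizing sets of worst-case optimal order [DV95], and for fixed genus a shortest way to cut the surface into a disc [EH04]. Neither gives a minimum planarizing set, because a planar subgraph can wind around the surface in complicated ways [MRV96, MR96]. To our knowledge, no polynomial algorithm was known even for the projective plane.

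There were also reasons to expect hardness. Gassner and Percan [GP06] proved NP-hardness for graphs without a $K_5$ minor, and for graphs without a $K_{3,3}$ minor. The related crossing number problem is NP-hard for a planar graph plus one edge [CM13].

We prove that on each fixed surface the weighted problem is polynomial and $\mathcal{PLS}(G)$ has an extended formulation of polynomial size (Theorem 2).

To state the second result, let $A_m$ be the $m\times m$ grid with a new vertex adjacent to all others. For $K\in\{K_5,K_{3,3}\}$, let $K^-$ be $K$ minus an edge, with the ends of that edge as terminals. Let $G_m(K)$ be the $m\times m$ grid with every edge replaced by a copy of $K^-$. On a minor-closed class that omits $A_m$, $G_m(K_5)$ and $G_m(K_{3,3})$ for some $m$, we solve the weighted problem with $2^{(\log n)^{O(1)}}$ arithmetic operations. On every other minor-closed class it is NP-hard (Theorem 4). A model for this kind of statement is the dichotomy for counting perfect matchings in [TW24].

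In section 2, we express planarity as a linear condition and study its solutions on a surface. Section 3 contains the algorithm, and section 4 the classification.

## 2. Planarity as a Linear Condition

Graphs may have parallel edges but no loops. All vector spaces are over $GF(2)$.

### 2.1 A planarity criterion

Let $D$ be the dual of the cycle space of $G$. It is spanned by the functionals $z_e$, where $z_e(C)=1$ if and only if $e\in C$. The linear relations among the $z_e$ are exactly the cuts of $G$. For $F\subseteq E$ let $\langle F\rangle$ be the span of the $z_e$ with $e\in F$, and put $L_v=\langle\delta(v)\rangle$. Then $D/\langle F\rangle$ is the dual of the cycle space of $G-F$.

We write $a^2=a\otimes a$ and $a\odot b=a\otimes b+b\otimes a$. The space $\mathrm{Sym}(L)$ of symmetric tensors over $L$ is spanned by the squares $a^2$, $a\in L$. Put
$$\mathrm{Loc}=\sum_{v}\mathrm{Sym}(L_v).$$
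For a subspace $P$ of a space $W$, let $\mathcal I(P)=P\otimes W+W\otimes P$. These are the tensors that vanish modulo $P$.

Order the edges at each vertex $v$ as $e_1,\dots,e_d$ and define
$$\tau_v=\sum_{i<j}z_{e_i}\otimes z_{e_j},\qquad \omega=\sum_v\tau_v .$$
A change of order alters $\tau_v$ by an element of $\mathrm{Sym}(L_v)$. Since $\tau_v+\tau_v^T=\sum_{e\in\delta(v)}z_e^2$, the tensor $\omega$ is symmetric.

**Lemma 1** *Let $G$ be cellularly embedded in a surface. Order the edges by the rotations, and let $E^+$ be the set of edges of positive signature. Then $\theta=\omega+\sum_{e\in E^+}z_e^2$ satisfies $\theta(\partial f,\cdot)=0$ for every face $f$.*

**Proof.** Put $\pi_j=1$ if the corner preceding $e_j$ at $v$ lies in $f$, and $\pi_j=0$ otherwise. Then
$$\tau_v(\partial f,\cdot)=\sum_j(\pi_1+\pi_j)z_{e_j}=\sum_j\pi_jz_{e_j}.$$
The corners preceding an edge $e$ at its two ends lie on opposite sides of $e$ if $e\in E^+$, and on the same side otherwise. Hence $\omega(\partial f,\cdot)=\sum_{e\in E^+}z_e(\partial f)z_e$. □

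The next statement is a form of the classical van Kampen–Hanani–Tutte criterion [vK33, T70].

**Theorem 1** *A set $F$ is planarizing if and only if $\omega\in\mathrm{Loc}+\mathcal I(\langle F\rangle)$.*

**Proof.** Restriction to a subgraph maps $\omega$ and $\mathrm{Loc}$ onto the corresponding objects of the subgraph. So we may assume $F=\emptyset$. If $G$ is planar, the face boundaries span the cycle space of each component, and Lemma 1 gives $\omega\in\mathrm{Loc}$.

If $G$ is nonplanar, restrict to a Kuratowski subdivision and suppress its vertices of degree two. So let $G$ be $K_5$ or $K_{3,3}$. Define $q(\sum_{e\in A}z_e)$ as the parity of the number of pairs of disjoint edges in $A$. Every edge is disjoint from an even number of edges of $\delta(v)$, so $q$ is a well-defined quadratic form on $D$. The linear functional $a^2\mapsto q(a)$ on $\mathrm{Sym}(D)$ vanishes on $\mathrm{Loc}$.

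Draw $G$ with a single crossing, between disjoint edges $e$ and $e'$, and turn the crossing into a vertex. On the cycles of $G$, this vertex contributes $(z_e+z_{e'})^2$ to the tensor of the new plane graph. By Lemma 1, $\omega+(z_e+z_{e'})^2\in\mathrm{Loc}$. As $q(z_e+z_{e'})=1$, we get $\omega\notin\mathrm{Loc}$. □

Suppose the embedding has Euler genus $g$. Choose cycles $C_1,\dots,C_g$ that form a basis modulo the face boundaries. Every element of the cycle space has the form $\sum p_f\,\partial f+\sum h_iC_i$. If $f,f'$ are the faces at $e$, then
$$z_e=p_f+p_{f'}+\lambda_e,\qquad \lambda_e\in\Lambda:=\langle h_1,\dots,h_g\rangle. \tag{2.1}$$
We regard the $p_f$ and $h_i$ as independent **symbols**. The expressions (2.1) span a copy of $D$ that contains $\Lambda$. By Lemma 1, $\theta\in\mathrm{Sym}(\Lambda)$. After a linear choice of coordinates for the cycles, each symbol also names a vector of $D$.

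For the corner $c$ following $e_j$ at $v$, put $y(c)=z_{e_1}+\dots+z_{e_j}$. A **chord** at $v$ is a pair of corners $c,c'$ at $v$, and its vector is $y(c)+y(c')$. This vector has the form $p_f+p_{f'}+\lambda$, where $f,f'$ are the faces of the two corners and $\lambda\in\Lambda$. The squares of the chord vectors at $v$ span $\mathrm{Sym}(L_v)$.

### 2.2 Solutions on a surface

Let $G$ be connected and cellularly embedded, and let $F$ be an inclusion-minimal planarizing set. In this subsection, "bounded" means bounded in terms of $g$.

Let $F_0\subseteq F$ correspond to a spanning forest of the dual edges of $F$. The trees of this forest, including single faces, are the **regions**. Since $G-F$ is connected, the $z_e$ with $e\in F$ are independent. For $e\in F\setminus F_0$ they lie in $\Lambda+\langle F_0\rangle$, so $|F\setminus F_0|\le g$.

We compute modulo $\langle F\rangle$. This leaves one free symbol $p_\varphi$ for each region $\varphi$, and a quotient $\bar\Lambda$ of $\Lambda$. Put $d=\dim\mathrm{Sym}(\bar\Lambda)$.

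Let $B$ be the embedded bipartite graph on the vertices and regions, with one edge for each corner. Label the corner $c$ by the $\bar\Lambda$-part of $y(c)$. The labels sum to zero around every face of $B$. Indeed, an edge $e\notin F_0$ gives a quadrilateral, in which $z_e$ is computed once at each end of $e$. An edge $e\in F_0$ gives two faces of length two, and $z_e=0$. Hence the labels define a covering surface with $|\bar\Lambda|$ sheets, whose genus is bounded.

A **loop** is a chord with both corners in one region. Its square lies in $\mathrm{Sym}(\bar\Lambda)$. A **digon** is a pair of chords between the same regions $\varphi\ne\psi$, with vectors $a$ and $a+\mu$, where $\mu\neq0$. We call $\mu\in\bar\Lambda$ its **class**. Its tensor is
$$a^2+(a+\mu)^2\equiv(p_\varphi+p_\psi)\odot\mu \pmod{\mathrm{Sym}(\bar\Lambda)}. \tag{2.2}$$
By Theorem 1, $\theta$ is a sum of squares of chord vectors. The coefficient of $p_\varphi\otimes p_\psi$ shows that an even number of these chords join $\varphi$ and $\psi$. Thus $\theta$ is a sum of tensors of loops and digons.

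For example, let $G$ be nonplanar and embedded in the projective plane, so that $\theta=h_1^2$. Then an odd cycle of digons proves planarity. The rim of $V_{2k}$ with two diagonals has three regions, and they form such a cycle.

A **fork** consists of two digons of different classes at a common region, with one chord of each marked. Its **core** is the connected subgraph of $B$ formed by the marked chords.

**Lemma 2** *Every family of forks with pairwise disjoint cores has bounded size.*

**Proof.** A fork has at most seven nodes. By the sunflower lemma, we may assume that any two forks meet in the same node set $A$. After discarding at most seven forks, the cores avoid $A$. So $A$ contains only vertices of unmarked chords, $|A|\le2$, and each fork minus $A$ is connected.

Suppose $A\ne\emptyset$. For each fork minus $A$, take one component of its preimage in the covering surface. We claim that this component is adjacent to at least three lifts of nodes of $A$.

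A digon of class $\mu$ through $a\in A$ gives two adjacent lifts of $a$ that differ by $\mu$. This settles the case $|A|=2$. A digon avoiding $A$ makes the component invariant under translation by its class. So for $|A|=1$, each of the two classes is a difference of adjacent lifts, and the claim follows. Many forks would therefore give a large $K_{3,s}$ minor in a surface of bounded genus, which is impossible.

Suppose $A=\emptyset$ and that there are $s\ge2$ forks. In each, choose a connected subgraph with a two-dimensional cycle space on which the label sum is injective.

No face of the union of these subgraphs is a disc. The boundary walk of such a face would have label zero, and so would use each of its edges twice. The face and a single subgraph would then make up the whole surface. Each subgraph has Euler characteristic $-1$, so $2-g\le-s$. □

The **excess** of a multigraph is $\sum_u\max(\deg u-2,0)$.

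**Lemma 3** *The tensor $\theta$ is the sum of the tensors of at most $d$ loops and of a set of digons that forms a multigraph of bounded excess on the regions.*

**Proof.** Let $A$ be the node set of a maximal family of disjoint cores. Call a digon *free* if both its regions and at least one of its vertices lie outside $A$. By maximality, all free digons at a given region have the same class.

Consider a digon between $\varphi$ and $\psi$ whose vertices $a,a'$ both lie in $A$, possibly with $a=a'$. Its class is $\alpha+\beta$, where $\alpha$ and $\beta$ are the labels of the walks $a\varphi a'$ and $a\psi a'$. Fix one representative region for each occurring triple $(a,a',\text{label})$, and let $\varphi_0,\psi_0$ be those for $\alpha,\beta$.

There are digons of class $\alpha+\beta$ on the pairs $\varphi\psi_0$, $\psi_0\varphi_0$ and $\varphi_0\psi$, where pairs of equal regions are omitted. By (2.2), their tensors sum to that of the given digon modulo $\mathrm{Sym}(\bar\Lambda)$. So, modulo the digons at representative regions, at most $d$ digons of this kind span all the others.

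Let $A'$ consist of the regions of these at most $d$ digons, the representatives, and the regions in $A$. This set is bounded. Call a digon *anchored* if it has a region in $A'$. Then $\theta$ is a sum of tensors of loops, anchored digons, and free digons that are not anchored. Choose such a sum with linearly independent terms. It has at most $d$ loops.

Call a subset of the chosen digons *balanced* if their classes sum to zero at every region. By (2.2), the whole set is balanced. By independence, the balanced subsets form a space of dimension at most $d$. In particular, at most $d+1$ digons share both their regions and their class.

The *pattern* of a region $\varphi\notin A'$ assigns to each $\psi\in A'$ the sum of the classes of the digons between $\varphi$ and $\psi$. Its *total* is the sum of these values. The number $c$ of patterns is bounded.

If two regions have the same pattern of total zero, their anchored digons together form a balanced set. So at most $d+1$ regions with this pattern have anchored digons.

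Now form a graph from the unanchored digons, with an additional node for each pattern of nonzero total, joined to all regions having that pattern. All edges at a region contribute the same class. Hence every region has even degree, and every even subgraph gives a balanced set. The graph therefore has cyclomatic number at most $d$ and at most $c$ leaves, so its excess is at most $2d+c$.

This also bounds the degrees of the pattern nodes, and hence the number of anchored digons. □

## 3. The algorithm

### 3.1 A shortest path problem

Fix an integer $\kappa$, a list $\mathcal B\subseteq D$, and a list $\Omega\subseteq D\otimes D$ that contains $0$ and a tensor $\omega^*\in\omega+\mathrm{Loc}$. We extend $D$ by polynomially many independent **variables**, each belonging to a vertex. Let $\mathrm{Loc}^+$ be defined like $\mathrm{Loc}$, with the variables of $v$ added to $L_v$.

A **state** is a triple $(P,Q,T)$. Here $P$ and $Q$ are subspaces of a space $U$ spanned by at most $\kappa$ variables and members of $\mathcal B$, and $T\in\Omega+U\otimes U$. One may think of $P$ as relations already paid for, and of $Q$ as relations promised for later.

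There is an arc with relation $\rho$ from $(P,Q,T)$ to $(P',Q',T')$ if
$$P'\subseteq P+\langle\rho\rangle,\qquad Q\subseteq P+\langle\rho\rangle+Q',\qquad T+T'\in\mathrm{Loc}^++\mathcal I(P+\langle\rho\rangle+Q').$$
Three kinds of relation are allowed:

- $\rho=0$, at cost zero.
- $\rho=z_e$, with label $e$ and cost $w_e$.
- A *definition* $\rho=\xi+z_e$ or $\rho=\xi+\xi'+z_e$, at cost zero. Here $\xi\neq\xi'$ are variables of the same end of $e$, and $\xi$ does not occur in $(P,Q,T)$.

The algorithm finds a shortest path from the source $(0,0,0)$ to the sink $(0,0,\omega^*)$ and returns its labels. There are $|\Omega|(|\mathcal B|+n)^{O(\kappa)}2^{O(\kappa^2)}$ states, and arcs are tested by Gaussian elimination.

**Lemma 4** *The labels of any source–sink walk form a planarizing set.*

**Proof.** Let $F$ be the set of labels. By induction along the walk, the variables of each vertex $v$ can be given values in $L_v$ such that
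$$P\subseteq\langle F\rangle\quad\text{and}\quad T\in\mathrm{Loc}+\mathcal I(\langle F\rangle+Q).$$
At a definition, we give $\xi$ the value that makes $\rho$ zero. At the sink, Theorem 1 applies. □

To construct walks we use **scripts**. Let $W$ be the free space on a set of symbols, each of which is a variable or names a member of $\mathcal B$. A script is a sequence of steps $(\rho_i,T_i)\in W\times(W\otimes W)$ with the following properties.

- **(S1)** Each $\rho_i$ evaluates to $0$, to some $z_e$, or to a definition of a variable that occurs in no earlier step.
- **(S2)** $\sum_iT_i\in\mathcal I(R)$, where $R\subseteq W$ is the span of all $\rho_i$.
- **(S3)** Every initial sum of the $T_i$ evaluates to an element of $\Omega+\mathrm{Loc}^+$, and the full sum to an element of $\omega^*+\mathrm{Loc}^+$.

A symbol is **alive** at a cut of the sequence if it occurs on both sides. The **width** of a script is the largest number of symbols alive at a cut.

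**Lemma 5** *A script of width at most $\kappa$ gives a source–sink walk whose arcs carry the relations of its steps.*

**Proof.** Let $U_i$ be spanned by the symbols alive after step $i$. Put
$$P_i=\langle\rho_j:j\le i\rangle\cap U_i,\qquad Q_i=\langle\rho_j:j>i\rangle\cap U_i.$$
In $W/R$, the span of the symbols used up to step $i$ meets the span of those used later exactly in the image of $U_i$. By (S2), $\sum_{j\le i}T_j$ lies in the tensor square of both spans. So it is congruent modulo $\mathcal I(R)$ to some $T_i^*\in U_i\otimes U_i$.

The definitions give $P_i\subseteq P_{i-1}+\langle\rho_i\rangle$ and $Q_{i-1}\subseteq\langle\rho_i\rangle+Q_i$. Let $U$ be spanned by $U_{i-1}$ and the symbols of step $i$. A symbol outside $U$ occurs only before step $i$ or only after it. Hence
$$U\cap R=P_{i-1}+\langle\rho_i\rangle+Q_i.$$
The tensor $T^*_{i-1}+T_i+T^*_i$ lies in $(U\otimes U)\cap\mathcal I(R)$, and therefore in $\mathcal I(U\cap R)$.

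Let $\omega_i\in\Omega$ be given by (S3), starting with $0$ and ending with $\omega^*$. The evaluations of $(P_i,Q_i,\omega_i+T_i^*)$ form the required walk. □

### 3.2 Graphs on a surface

**Theorem 2** *For every fixed surface $\Sigma$, the weighted maximum planar subgraph problem is solvable in polynomial time for graphs that embed in $\Sigma$. For these graphs, an extended formulation of $\mathcal{PLS}(G)$ of polynomial size can be constructed in polynomial time.*

**Proof.** Components can be treated separately, and an embedding is found by [M99]. Take $\mathcal B=\{p_f,h_i\}$, $\omega^*=\theta$ and $\Omega=\{0,\theta\}$.

Let $F$ be a minimal planarizing set. We use the steps $(0,\theta)$, $(z_e,0)$ for $e\in F$, and $(0,a^2)$ for the chord vectors $a$ of Lemma 3. All are written in the symbols $p_f,h_i$. In any order, they form a script.

Every leaf $f$ of a region tree is incident with a chosen chord or with an edge of $F\setminus F_0$. Otherwise $p_f$ occurs only in one relation $z_e$. Substituting $p_f\mapsto p_f+z_e$ then shows that $F\setminus\{e\}$ is planarizing, contrary to minimality. So each tree has a bounded number of leaves and chord ends.

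As the excess is bounded, the regions can be ordered so that a bounded number of chords cross each cut. List the steps region by region, traversing each tree depth-first. The width is then at most a constant $\kappa(g)$.

By Lemma 5, $F$ is the label set of a walk that uses each label once. With Lemma 4, this proves that the algorithm is correct.

Now let $u\ge0$ range over the unit source–sink flows, and impose
$$0\le x_e\le1-\sum_{a\text{ labelled }e}u_a\qquad(e\in E).$$
The incidence vector of every planar subgraph is feasible, by the walks just constructed. Conversely, flow decomposition and Lemma 4 show that every feasible $x$ is dominated by a point of $\mathcal{PLS}(G)$. Since subgraphs of planar graphs are planar, $x\in\mathcal{PLS}(G)$. □

The last step is the usual passage from a dynamic program to a polyhedron [MRC90].

### 3.3 Graphs composed of surfaces

A **$k$-decomposition** of a connected graph $G$ consists of a set $X\subseteq V$, a rooted tree-decomposition $(X_t)$ of $G[X]$ with nonempty bags, and a partition of $V\setminus X$ into nonempty sets $U_t$. For each node $t$ we require the following.

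- **(D1)** All neighbours of $U_t$ lie in $U_t\cup X_t$. The **sheet** $S_t$ consists of the edges with an end in $U_t$, with $X_t$ identified to one vertex $r$. It is cellularly embedded with Euler genus at most $k$. Let $e_1,\dots,e_s$ be the rotation at $r$.
- **(D2)** There are sets $X_{t,1},\dots,X_{t,s}$ of size at most $k$ with union $X_t$. The set $X_{t,j}$ contains the end of $e_j$ in $X$. For each vertex, the indices of the sets containing it form an interval.
- **(D3)** If two vertices of $X_t$ are adjacent or lie in a common adhesion set, then they lie in a common $X_{t,j}$ or have a common neighbour of degree two in $U_t$.

Here an adhesion set is the intersection of two adjacent bags.

**Theorem 3** *For fixed $k$, the weighted problem is solvable in quasi-polynomial time for graphs given with a $k$-decomposition.*

We use the symbols $p_f,h_i$ of all sheets, and a separate symbol $z_e$ for each edge of $G[X]$. The symbols *of* a sheet edge are its two faces and the $h_i$ of its sheet. The assignments satisfying $\sum_{e\in\delta(v)}z_e=0$ for all $v\in X$ map onto the cycle space of $G$.

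Let $E_X$ be the set of edges with an end in $X$. Applying Lemma 1 to each sheet gives
$$\omega\equiv\omega^*:=\sum_{v\in X}\tau_v+\sum_t(\theta_t+\tau_{r,t})\pmod{\mathrm{Loc}},$$
where $\tau_{r,t}$ is the tensor of $r$ in $S_t$. By (2.1) and $\sum_jz_{e_j}=0$, we have $\tau_{r,t}=\sum_j(p_{f_j}+\eta_j)\otimes z_{e_j}$. Here $f_j$ is the face preceding $e_j$, and $\eta_j$ is a sum of symbols $h_i$. Hence
$$\omega^*=\sum_{v\in X}\tau_v+\sum_{e\in E_X}\theta_e, \tag{3.1}$$
where $\theta_e$ involves only the symbols of $e$. For $A\subseteq E_X$, let $\omega_A$ be (3.1) restricted to the edges of $A$. For $v\in X$ put $s_v(A)=\sum_{e\in A\cap\delta(v)}z_e$.

Fix a minimal planarizing set $F$ and let $H=G-F$. Choose a minimal set $Z\subseteq V\setminus X$ of **hubs** such that
$$\omega^*\in\sum_{v\in X\cup Z}\mathrm{Sym}(L_v)\quad\text{modulo }\langle F\rangle. \tag{3.2}$$
A vertex of degree two with a neighbour in $X$ is not a hub. Let $E'$ consist of $F$ and all edges with an end in $X\cup Z$.

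We define a graph $\Gamma_t$ in the surface of $S_t$. Its nodes are the faces, the hubs, and the midpoints of the edges in $E'$. It has the following edges:

- from each midpoint to its two faces and to its ends in $Z$;
- from each hub to a face through each of its corners;
- the path $e_1\dots e_s$ around $r$;
- an edge $e_ie_j$ whenever $e_i$ and $e_j$ meet at a vertex of degree two in $U_t$.

**Lemma 6** *The graph $\Gamma_t$ has tree-width $O(\log n)$.*

**Proof.** A *nest* is a sequence of nested discs bounded by disjoint cycles. By [DT14, Lemma 9], a graph on a fixed surface has tree-width $O(b)$ if it has no nest of $b$ discs whose interiors avoid a given set of nodes on one face. We apply this to $\{e_1,\dots,e_s\}$. As in the argument of Postle used in [DT14], we bound the length of a nest by a linear isoperimetric inequality.

Let $N$ consist of the faces, the hubs, their corners, and the dual edges of those edges of $F$ that are not at $r$. Apart from the first and last few, each cycle of a nest can be pushed into $N$ across triangular faces of $\Gamma_t$. It stays between its two neighbours in the nest. Keeping every third cycle, it suffices to bound nests in $N$ whose closed discs avoid $r$ and all midpoints $e_j$.

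Let $C$ bound such a disc $\Delta$, and let $\ell$ be the number of hubs on $C$. Then $\ell\ge1$, since $F$ contains no cut of $G$. We claim that only $O(\ell)$ hubs lie strictly inside $\Delta$.

Contract the dual edges of $F$ in $\Delta$, and call the resulting sets of faces *classes*. At most $\ell$ classes meet $C$. These are *outer*, and the others are *inner*.

The vectors $z_e$ on dual edges and $y(c)$ on corners sum to zero around every contractible closed walk. So there are vectors $q_\varphi\in D/\langle F\rangle$ such that every chord in $\Delta$ between classes $\varphi$ and $\psi$ has vector $q_\varphi+q_\psi$.

For an inner class $\varphi$, the sum $C_\varphi=\sum_{f\in\varphi}\partial f$ lies in the cycle space of $H$ and avoids $X$. Moreover $\omega^*(C_\varphi,\cdot)=0$. The value of a chord vector at $C_\varphi$ is the parity of the number of its corners in $\varphi$.

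Write the hub terms of (3.2) as squares of chord vectors. A chord within one inner class has vector zero. Evaluation at $(C_\varphi,C_\psi)$ shows that the chords between two inner classes cancel in pairs. Discard all these chords.

In the plane incidence graph of classes and hubs in $\Delta$, call the outer classes and the hubs on $C$ *terminals*. The *trace* of an inner class is the set of terminals within distance two of it. In a planar graph, the balls of radius two have only linearly many distinct intersections with a given node set [JR24]. So there are $O(\ell)$ traces. Choose one representative for each trace, write $\varphi'$ for the representative of $\varphi$, and define
$$\pi(a)=a+\sum_{\varphi\text{ inner}}a(C_\varphi)\,(q_\varphi+q_{\varphi'}).$$

Apply $\pi\otimes\pi$ to our representation. This fixes $\omega^*$ and all terms at vertices outside $\Delta$. A chord vector at a hub $v$ on $C$ stays in $L_v$, because $\varphi'$ meets $v$ whenever $\varphi$ does. A chord vector at a hub strictly inside $\Delta$ becomes $q_\varphi+q_\psi$, where $\varphi$ and $\psi$ are outer or representative classes that meet at some hub of $\Delta$.

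One hub suffices for each such pair. By the minimality of $Z$, the hubs strictly inside $\Delta$ therefore serve distinct pairs. They correspond to edges of a simple planar graph on $O(\ell)$ classes, which proves the claim.

The number of enclosed hubs thus grows exponentially along a nest. So a nest has length $O(\log n)$. □

**Lemma 7** *There is a family $\mathcal A$ of $n^{O(\log^3n)}$ subsets of $E_X$, computable from the decomposition alone, such that $E'$ has an order with the following properties. Every initial segment meets $E_X$ in a member of $\mathcal A$. At every cut, $O(\log^3n)$ symbols and vertices of $X\cup Z$ belong to edges on both sides.*

**Proof.** By Lemma 6, $\Gamma_t$ has a path-decomposition of width $O(\log^2n)$. Whenever a bag contains a midpoint, add its faces and its ends in $Z$. Whenever it contains $e_j$, add $X_{t,j}$. By (D2), this is still a path-decomposition. By (D3) and the Helly property of intervals, every adhesion set at $t$ and every edge of $G[X_t]$ lies in a bag.

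Call one child of $t$ with a largest subtree *heavy*, and the others *light*. The *tasks* of $t$ are:

- the edges of $E'$ in $S_t$;
- the edges of $G[X]$ for which $t$ is the highest node containing both ends;
- the light children.

Assign each task to the first bag containing its midpoint, its ends, or its adhesion set, respectively. Break ties by an order fixed in advance. To list the subtree of $t$, first list the subtree of the heavy child. Then perform the tasks in order, treating light children recursively.

At any moment, call the node owning the next edge *active*, and likewise each ancestor from which it is reached through a light child. There are $O(\log n)$ active nodes.

For an active node, let $I$ be the set of indices $j$ such that $e_j$ has appeared up to a given bag. Because of the path $e_1\dots e_s$, the set $I$ is a union of $O(\log^2n)$ intervals. It determines which edges of $E_X$ and which light children are finished after that bag. These are the $e_j$ with $j\in I$, and the edges of $G[X]$ and children whose ends or adhesion sets lie in $\bigcup_{j\in I}X_{t,j}$.

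Two such sets $I$ and the current task, for each active node, therefore determine the finished part of $E_X$. Enumerating these data gives $\mathcal A$.

A face or hub used on both sides of a cut lies in the current bag of an active node. Each active node contributes at most $k$ symbols $h_i$. A vertex of $X$ used on both sides lies in such a current bag, or in the adhesion set between an active node and its parent or heavy child. This gives the second property. □

**Proof of Theorem 3.** Let $\Omega=\{\omega_A:A\in\mathcal A\}$. Let $\mathcal B$ consist of the vectors named by our symbols and all $s_v(A)$ with $A\in\mathcal A$. We construct a script for $F$ along the order of Lemma 7. Let $b=O(\log^3n)$ be the bound of that lemma.

For $v\in X$, introduce symbols for the successive sums $s_v(A)$. At an edge $e\in\delta(v)$, impose the relation $s_v^{\rm new}+s_v^{\rm old}+z_e$. The first old sum is $0$, and at the last edge we also impose $s_v^{\rm new}$. All these relations evaluate to zero. At $e\in F$, impose $z_e$. At $e\in E_X$, use the tensor
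$$T_e=\theta_e+\sum_{v\in e\cap X}s_v^{\rm old}\otimes z_e.$$
Now (S1) and (S3) hold, and the width is $O(b)$.

Modulo all relations, the $z_e$ span a copy of $D/\langle F\rangle$. So (3.2) gives
$$\sum_eT_e=\sum_{e\in E'}m(e)z_e^2+\sum_{v\in X\cup Z}\ \sum_{e<e'\text{ in }\delta(v)}m_v(e,e')\,z_e\odot z_{e'} \tag{3.3}$$
with suitable coefficients. To obtain (S2) we must add the right-hand side to the script. The squares are added at their own edges.

For the other terms, bisect the order recursively. For an interval $J$ with halves $J_1,J_2$, put
$$M_J=\sum_v\sum_{e\in J_1,\,e'\in J_2}m_v(e,e')\,z_e\otimes z_{e'}.$$
The last sum in (3.3) is $\sum_J(M_J+M_J^T)$. Only the set $S$ of at most $b$ vertices of $X\cup Z$ with edges in both halves contributes to $M_J$.

We claim that $M_J$ is a sum of $O(b^5)$ products $a\otimes a'$, where $a$ and $a'$ are sums of edges at one common vertex, taken from $J_1$ and $J_2$ respectively.

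First, set to zero the $O(b)$ symbols alive at the three cuts bounding $J_1$ and $J_2$. The space then splits into a direct sum $W_1\oplus W_2\oplus W_3$, belonging to $J_1$, $J_2$ and the rest. The $W_1\otimes W_2$ component of (3.3) says that $M_J$ vanishes in this quotient. Hence $M_J$ has rank $O(b)$.

Next, call a component $\beta$ of $H-S$ *small* if it has at most two neighbours in $S$. Since $H$ is planar, at most $2|S|$ components are not small. Let $\hat D_i$ be the free space on the edges of $H$ in $J_i$ that meet $S$, modulo the cuts $\delta_H(\beta)\subseteq J_i$ of small components.

The kernel of $\hat D_i\to D/\langle F\rangle$ consists of cuts $\delta_H(Y)$, where $Y$ is a union of components and of vertices of $S$. If $Y$ uses only small components, its cut is zero in $\hat D_i$, because these components have disjoint cuts. So the kernel has dimension at most $3|S|$. The formula for $M_J$, with the edges of $F$ omitted, therefore defines a tensor $\hat M\in\hat D_1\otimes\hat D_2$ of rank $O(b)$.

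We obtain a basis of $\hat D_i$ from the edges as follows. For an imposed cut with one neighbour, drop one of its edges. For an imposed cut with neighbours $u$ and $v$, drop one edge at each. Then add the sum of its edges at $u$, which equals the sum of its edges at $v$.

Each basis vector now belongs to one or two vertices of $S$. The edges at $v$ span the same space as the basis vectors belonging to $v$. Partition the rows and columns of $\hat M$ by the vertex sets to which they belong. There are $O(b^4)$ blocks, each of rank $O(b)$. In a nonzero block, the rows and columns belong to a common vertex. This proves the claim.

For each product $a\otimes a'$, accumulate $a$ and $a'$ by definitions, with one new variable per edge. At the end of $J$, add the tensor $\xi\odot\xi'\in\mathrm{Loc}^+$ of the two final variables. Every cut lies in $O(\log n)$ intervals, so the script has width $O(b^5\log n)$.

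Choose $\kappa$ of this order and apply Lemmas 4 and 5. □

## 4. Minor-closed classes

**Theorem 4** *Let $\mathcal G$ be a minor-closed class. If $\mathcal G$ contains none of $A_m$, $G_m(K_5)$, $G_m(K_{3,3})$ for some $m$, the weighted maximum planar subgraph problem is solvable on $\mathcal G$ in quasi-polynomial time. Otherwise it is NP-hard on $\mathcal G$.*

An edge is called **heavy** in this section if its weight exceeds the total weight of the other, non-heavy edges.

### 4.1 Hardness

Each of the three families is increasing in the minor order. So in the second case $\mathcal G$ contains one of them entirely.

Suppose $\mathcal G$ contains all $A_m$. Take a maximal planar graph $P$ on $n$ vertices, and join a new vertex to all its vertices by heavy edges. The result lies in $\mathcal G$. Its planar subgraphs containing the heavy edges correspond to the outerplanar subgraphs of $P$. One of these has $2n-3$ edges if and only if $P$ is Hamiltonian. Deciding this is NP-complete [W82].

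Suppose $\mathcal G$ contains all $G_m(K)$. This case is close to [GP06]. Let $P$ be a connected plane graph with at least two edges. Subdivide each edge by a *terminal*, and join terminals that are consecutive around a vertex of $P$ by *special* edges. Call the resulting plane graph $P'$.

In the dual of $P'$, replace each special edge by a copy of $K^-$ with heavy edges, and give the other edges weight one. After subdividing loops and parallel edges, this graph lies in $\mathcal G$.

A set $F$ of non-heavy edges is planarizing exactly if its deletion makes every special edge a bridge of the dual. This means that $F$ connects the ends of every special edge in $P'$, and hence connects all terminals. The minimum size of $F$ is $|E(P)|+c-1$, where $c$ is the minimum size of a connected vertex cover of $P$. Computing $c$ is NP-hard [GJ77].

### 4.2 Removing 2-sums

From now on $\mathcal G$ omits the three graphs for some $m$. Blocks are treated separately. We split a block along 2-separations into a rooted tree of triangles, triple edges and simple 3-connected graphs, and work from the leaves upwards.

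For a subgraph $J$ attached at $u$ and $v$, let $c_0\le c_1\le c_2$ be the minimum costs of making, respectively,

- $J$ planar;
- $J+uv$ planar;
- $J$ planar with $u$ and $v$ disconnected.

The third quantity is the one used for 2-sums in [JM96, section 2.4]. Any planar choice outside $J$ imposes exactly one of these three conditions on $J$.

Up to the constant $c_0$, we may therefore replace $J$ as follows. If $c_1=c_0$, we use an edge of weight $c_2-c_0$. Otherwise we use a **gadget**: this edge in series with a $K_5^-$ that has one edge of weight $c_1-c_0$ and all others heavy. In the latter case $J+uv$ has a Kuratowski subdivision through $uv$. So $J$ has $K_5^-$ or $K_{3,3}^-$ as a minor rooted at $u,v$.

To compute $c_0,c_1,c_2$ at a tree node, replace its parent edge by an edge of weight zero, a heavy edge, or an entirely heavy gadget. Triangles and triple edges give instances of constant size.

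It remains to treat graphs $G$ that arise from a 3-connected graph $G_0\in\mathcal G$ by replacing some **marked** edges with gadgets. Let $v_0$ be an end of the parent edge, or any vertex of $G_0$ at the root. Replacing all marked edges that avoid $v_0$ by suitable graphs $K^-$ turns $G_0$ into a member of $\mathcal G$.

### 4.3 Finding a decomposition

Let $Y\not\ni v_0$ be a separating triple of $G_0$. Form $G_Y$ by contracting the component of $G_0-Y$ containing $v_0$ to a vertex $o$, making $Y$ a triangle, and removing parallel edges. This graph is 3-connected. Call $Y$ **bad** if $G_Y$ is nonplanar.

In a 3-connected nonplanar graph, the edges at a vertex of degree three form a vertex star of some $K_{3,3}$ minor. This is the cographic case of [ANS84]. So if $Y$ is bad, then $Y$ and the components of $G_0-Y$ avoiding $v_0$ contain a $K_{3,2}$ minor whose side of size three is rooted at $Y$.

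Colour **red** all vertices of gadgets, including their ends. Also colour red $v_0$, the vertices of bad triples, and their neighbours in $G_0$. Obtain $G^+$ from $G$ by adding three new vertices, the *guards*, joined to all red vertices by edges of weight zero.

**Lemma 8** *There is an $M$, depending only on $m$, such that $G^+$ has no $A_M$ minor.*

**Proof.** Suppose there is such a minor with $M$ very large. After passing to a subgrid, no grid branch set contains a guard. The branch set of the apex must then contain one. Otherwise the minor, being large and 3-connected, would be a minor of $G_0$.

So every grid branch set contains a red vertex or is joined to one through the apex branch set. Hence $G$ has a very large wall with the following property: every subwall of a certain constant height has an interior vertex from which a possibly trivial path, otherwise avoiding the wall, leads to a red vertex. Gadgets are attached at two red vertices. After discarding the border of the wall, the same therefore holds in $G_0$.

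The graph $G_0$ has no $K_{m^2+1}$ minor. The flat wall theorem [RS95, KTW18] gives a vertex set $A$ of size bounded in terms of $m$, and a large subwall $W$ disjoint from $A$, with this property. If a path in $G_0-A$ meets $W$ exactly in its ends, and one end lies on no brick touching the perimeter, then both ends lie on one brick.

Say that $a\in A$ *sees* a subwall if it is joined to it by a path whose interior avoids $W\cup A$. It cannot see all members of an $m\times m$ array of spaced subwalls, as this gives an $A_m$ minor. Applying this $|A|$ times, we find a large subwall $W'$, away from the perimeter of $W$, that no vertex of $A$ sees.

For a subwall $B$ of $W'$ with perimeter $\partial B$, let $\operatorname{int}B$ be the union of the components of $G_0-\partial B$ that meet $B-\partial B$. It meets $W$ only in $B$. For disjoint subwalls, the sets $B\cup\operatorname{int}B$ are disjoint. After shrinking $W'$ once more, they all avoid $v_0$.

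Take nested subwalls $B_0\subset B_1\subset B_2\subset B_3$ of constant height with disjoint perimeters, such that $\operatorname{int}B_0$ contains a red vertex. Then some $y\in\operatorname{int}B_1$ is an end of a marked edge or lies in a bad triple $Y$.

In the first case, two disjoint paths join the ends of the marked edge to $\partial B_2$. Put $j=2$, and replace the edge by its graph $K^-$.

In the second case, choose $j\in\{1,2,3\}$ with $\partial B_j\cap Y=\emptyset$. Every component of $G_0-Y$ is adjacent to all of $Y$. The component of $v_0$ therefore contains $\partial B_j$. The other components and $Y$ then lie in $\operatorname{int}B_j$. Three disjoint paths join $Y$ to $\partial B_j$, and they extend the rooted $K_{3,2}$ minor.

Given any two vertices of $\partial B_j$, split this cycle into two arcs, each containing one of the two vertices and at least one path end. Contracting the arcs yields $K_5^-$ or $K_{3,3}^-$ rooted at the two vertices. By Menger's theorem, the roots can be moved to any two perimeter vertices of any larger subwall.

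Place large spaced subwalls of $W'$ at the edges of an $m\times m$ grid. If each yields $K_5^-$, we get $G_m(K_5)\in\mathcal G$. Otherwise one of them yields only $K_{3,3}^-$, and repeating the placement inside it gives $G_m(K_{3,3})\in\mathcal G$. Both are contradictions. □

We now use the structure theorem of Dvořák and Thomas [DT14, Theorem 12 and the remark following it]. It says that a graph without an $A_M$ minor has a tree-decomposition, computable in polynomial time, of the following kind.

Each bag, with its adhesion sets made into cliques, consists of an embedded part, vortices, and apex vertices. A vortex has a path-decomposition whose $i$-th bag contains its $i$-th *boundary vertex*. The vortices are disjoint. Each meets the embedded part exactly in its boundary vertices, which lie in this order on the rim of an otherwise empty disc. Furthermore:

- The Euler genus, the numbers of apex vertices and vortices, and the sizes of the vortex bags and adhesion sets are bounded in terms of $M$.
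- Apex vertices are adjacent only to apex and vortex vertices.
- Every triangle of the embedded part bounds a disc face.

**Lemma 9** *In polynomial time, $G$ can be extended by new vertices and edges of weight zero to a graph with a $k$-decomposition, where $k$ depends only on $m$.*

**Proof.** Decompose $G^+$ as above, root the tree at a bag containing $v_0$, and work downwards. At a node $t$, call the following boundedly many vertices of its bag *exceptional*:

- the apex vertices, the guards and $v_0$;
- the adhesion set to the parent;
- the adhesion sets of the at most three children below which a guard occurs that is not in the bag of $t$;
- all embedded vertices, if there are at most four.

Let $X_t$ consist of the exceptional vertices, the vortex vertices, and the neighbours of boundary vertices in the embedded part.

Consider a child whose adhesion set $Y$ is not contained in $X_t$. Then $Y$ is a clique of the embedded part. We have $|Y|\le3$, because a $K_4$ whose triangles are all faces is the whole embedded part.

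Let $J$ be the set of vertices outside $Y$ that occur in the subtree of this child. It contains no guard. It contains no red vertex either, since $Y$ would otherwise contain all three guards and a further vertex. If $J\neq\emptyset$, then $Y$ is thus a separating triple of $G_0$ that is not bad, and $J$ consists of components avoiding $v_0$.

As $G_Y$ is planar, all these sets $J$ can be drawn in the faces bounded by their triangles $Y$. We do so and remove their subtrees. Let $U_t$ be the set of embedded vertices outside $X_t$.

Next we add the following, with weight zero:

- every edge of the embedded part at $U_t$ that is missing from the graph;
- a new path of length two in the place of each embedded edge within $X_t$ (the edge itself, if present, stays in $G[X]$);
- a pendant edge at each embedded or apex vertex of $X_t$, where the apex vertices are placed in the surface as isolated points.

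The new vertices join $U_t$.

Finally we draw an auxiliary tree. Put a centre in each vortex disc and join it to the boundary vertices. Join each other neighbour of a boundary vertex to one such vertex, alongside the former edge. Using boundedly many new handles, join a root $r$ to the centres and to the remaining exceptional vertices in the surface. At a centre, this edge enters between the last and the first spoke. Contracting the tree gives the sheet of (D1).

Let $X_{t,j}$ consist of all exceptional vertices, the end of $e_j$, and the vortex bag of the boundary vertex, if any, in whose subtree this end lies. The edges of each subtree are consecutive around $r$, so (D2) holds.

Two vertices as in (D3) are adjacent in the completed bag. So one of them is exceptional, or they share a vortex bag, or they are joined by one of the new paths. This gives (D3). □

Edges of weight zero do not change the optimum. So section 4.2, Lemma 9 and Theorem 3 prove the first part of Theorem 4. □

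## 5. Final remarks

On a fixed surface, Theorem 2 also gives exact polynomial separation over $\mathcal{PLS}(G)$ by linear programming. The exponents in our proofs are large, however, and we make no claim of practical efficiency.

We have not shown that "quasi-polynomial" in Theorem 4 can be replaced by "polynomial". This would require removing the logarithms in Lemmas 6 and 7 and in the bisection argument. It would also be interesting to project the formulation of Theorem 2 explicitly for the projective plane, and to see which facets appear besides those found in [JM96].

## References

[ANS84] Asano, T., T. Nishizeki, and P.D. Seymour, "A note on nongraphic matroids", *J. Combin. Theory Ser. B* 37 (1984)

[CM13] Cabello, S., and B. Mohar, "Adding one edge to planar graphs makes crossing number and 1-planarity hard", *SIAM J. Comput.* 42 (2013)

[CHW18] Chimani, M., I. Hedtke, and T. Wiedera, "Exact algorithms for the maximum planar subgraph problem: new models and experiments", arXiv:1804.07143

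[DV95] Djidjev, H.N., and S.M. Venkatesan, "Planarization of graphs embedded on surfaces", *Proc. WG 1995*, LNCS 1017

[DT14] Dvořák, Z., and R. Thomas, "List-coloring apex-minor-free graphs", arXiv:1401.1399

[EH04] Erickson, J., and S. Har-Peled, "Optimally cutting a surface into a disk", *Discrete Comput. Geom.* 31 (2004)

[GJ77] Garey, M.R., and D.S. Johnson, "The rectilinear Steiner tree problem is NP-complete", *SIAM J. Appl. Math.* 32 (1977)

[GP06] Gassner, E., and M. Percan, "Maximum planar subgraph on graphs not contractive to $K_5$ or $K_{3,3}$", Report zaik2006-525, Universität zu Köln (2006)

[JR24] Joret, G., and C. Rambaud, "Neighborhood complexity of planar graphs", *Combinatorica* 44 (2024)

[JM96] Jünger, M., and P. Mutzel, "Maximum planar subgraphs and nice embeddings: practical layout tools", *Algorithmica* 16 (1996)

[vK33] van Kampen, E.R., "Komplexe in euklidischen Räumen", *Abh. Math. Sem. Univ. Hamburg* 9 (1933)

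[KR07] Kawarabayashi, K., and B. Reed, "Computing crossing number in linear time", *Proc. STOC 2007*

[KS17] Kawarabayashi, K., and A. Sidiropoulos, "Polylogarithmic approximation for minimum planarization (almost)", arXiv:1708.04723

[KTW18] Kawarabayashi, K., R. Thomas, and P. Wollan, "A new proof of the flat wall theorem", *J. Combin. Theory Ser. B* 129 (2018)

[MRC90] Martin, R.K., R.L. Rardin, and B.A. Campbell, "Polyhedral characterization of discrete dynamic programming", *Operations Research* 38 (1990)

[M99] Mohar, B., "A linear time algorithm for embedding graphs in an arbitrary surface", *SIAM J. Discrete Math.* 12 (1999)

[MR96] Mohar, B., and N. Robertson, "Planar graphs on nonplanar surfaces", *J. Combin. Theory Ser. B* 68 (1996)

[MRV96] Mohar, B., N. Robertson, and R.P. Vitray, "Planar graphs on the projective plane", *Discrete Math.* 149 (1996)

[RS95] Robertson, N., and P.D. Seymour, "Graph minors XIII. The disjoint paths problem", *J. Combin. Theory Ser. B* 63 (1995)

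[TW24] Thilikos, D.M., and S. Wiederrecht, "Killing a vortex", *J. ACM* 71 (2024)

[T70] Tutte, W.T., "Toward a theory of crossing numbers", *J. Combin. Theory* 8 (1970)

[W82] Wigderson, A., "The complexity of the Hamiltonian circuit problem for maximal planar graphs", Technical Report 298, Princeton University (1982)
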